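# Classifying Predicates Two Classes at a Time

Claude

*Autonomous unpublished manuscript*

Keywords: classification, inductive inference, mind changes, Davenport–Schinzel sequences

**Abstract.** Suppose that any two of $k$ classes of recursive functions can be classified in the limit with at most $c$ mind changes. We ask how many mind changes are needed to classify all of them. For disjoint classes the worst case is exactly $\lambda_c(k)-1$, where $\lambda_c(k)$ is the maximum length of a Davenport–Schinzel sequence of order $c$ on $k$ letters. Thus three mind changes per pair lead to $2k\alpha(k)+O(k)$ mind changes in all, where $\alpha$ is the inverse Ackermann function. If the classes may overlap, at most $k-1$ further mind changes are needed. This surcharge vanishes for $c\le 1$, whereas for no $c\ge 2$ can it be lowered to $(1-\varepsilon)k$. For $c=2$ the worst case is $3k-\Theta(k/\log k)$. Finally, we obtain corresponding results for multi-classification and consistent classification. All lower bounds are witnessed by classes of predicates.

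## 1. Introduction

A classification machine reads the values of an unknown function and has to settle on one of finitely many given classes that contains the function (cf. Wiehagen and Smith (1995)). Smith, Wiehagen and Zeugmann (1997) measured such machines by their mind changes. They allowed the classes to overlap, and they introduced *multi-classification*, where all classes containing the function have to be found. They also proved two mind change hierarchies. In the first, the number of mind changes grows with the number of classes. In the second, two classes are already hard to tell apart.

This suggests asking how the two sources of difficulty combine. *If any two of $k$ classes can be classified with $c$ mind changes, how many mind changes does it take to classify all $k$?* In terms of medical diagnosis, we have a procedure for deciding between any two diseases, and it is reliable provided the patient has one of the two. We want a complete diagnosis that is rarely revised.

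Running all pairwise machines gives the bound $c\binom k2$. To our knowledge, the question has not been pursued beyond this. Related work studies classifiers with additional information (cf. Gasarch et al. (1998)), one-sided classification (cf. Stephan (2001)), and the classification of languages (cf. Jain (2001), Case et al. (2004)). The mind changes needed for an individual problem are described topologically by difference hierarchies of partitions (cf. Selivanov (2018)) and by ranks of multivalued functions (cf. Mourad (2026)). Our question is an extremal one, and its answer turns out to be almost linear in $k$.

The table gives the worst case number of mind changes.

| per pair | disjoint classes | arbitrary classes | multi-classification |
|---|---|---|---|
| $0$ | $0$ | $0$ | $0$ |
| $1$ | $k-1$ | $k-1$ | $k-1$ |
| $2$ | $2k-2$ | $3k-\Theta(k/\log k)$ | $2k-2$ |
| $3$ | $2k\alpha(k)+O(k)$ | $2k\alpha(k)+O(k)$ | $2k\alpha(k)+O(k)$ |
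| $c\ge4$ | $\lambda_c(k)-1$ | $\lambda_c(k)+O(k)$ | $\Theta(\lambda_c(k))$ |

For disjoint classes the argument is short. It parallels the classical analysis of the minimum of functions that cross at most $c$ times pairwise (cf. Davenport and Schinzel (1965), Sharir and Agarwal (1995)). Overlapping classes require more work, since the pairwise machines may all be correct while preferring the classes cyclically. We show that such cycles have a real price, and we determine its size.

We borrow three tools. Combining pairwise choices through a tournament, and using its small dominating sets, is familiar from semirecursive and P-selective sets (cf. Jockusch (1968), Ko (1983)). Our machine for overlapping classes adapts the move-to-front rule (cf. Sleator and Tarjan (1985)). Our lower bounds use random tournaments in the manner of Erdős (1963).

The paper has four parts. First, we treat disjoint classes (Section 3). Second, we prove upper and lower bounds for overlapping classes (Sections 4 and 5). Third, we study multi-classification (Section 6). Fourth, we show that consistency can be preserved (Section 7).

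## 2. Technical Preliminaries

Let $\mathcal R$ be the set of recursive functions and $\mathcal R_{0,1}$ the set of recursive predicates. We write $f^n$ for the initial segment $f(0),\dots,f(n)$. Throughout, $k\ge2$ and $c\in\mathbb N$. The members of $[k]=\{0,\dots,k-1\}$ are called *letters*. Given $S_0,\dots,S_{k-1}\subseteq\mathcal R$, we set $S=\bigcup_i S_i$ and $T(f)=\{i\mid f\in S_i\}$.

A *change* of a sequence is a place where two consecutive entries differ. Passing to a subsequence never increases the number of changes.

A *classification machine* (abbr. CM) reads $f(0),f(1),\dots$ and outputs hypotheses. It may delay its first hypothesis, and afterwards it outputs one for each input. The changes of its sequence of hypotheses are its *mind changes*. The following notions are those of Smith, Wiehagen and Zeugmann (1997).

**Definition 1.** *A CM classifies $(S_0,\dots,S_{k-1})$ with $c$ mind changes iff, on every $f\in S$, it makes at most $c$ mind changes and its hypotheses converge to a member of $T(f)$. Multi-classification is defined in the same way, except that the hypotheses are subsets of $[k]$ and must converge to $T(f)$.*

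Nothing is demanded on functions outside $S$. When dealing with a pair $(S_i,S_j)$, we keep the names $i$ and $j$ for its two classes.

**Definition 2.**

(1) *$\mathrm{arb}_c(k)$ is the least $m$ such that every $k$-tuple of subsets of $\mathcal R$, all of whose pairs are classifiable with $c$ mind changes, is classifiable with $m$ mind changes.*

(2) *$\mathrm{dis}_c(k)$ is defined likewise for tuples of pairwise disjoint classes.*

(3) *$\mathrm{mul}_c(k)$ is defined as in (1), with "multi-classifiable" in both places.*

**Definition 3.** *A Davenport–Schinzel sequence of order $c$ is a sequence without immediate repetitions whose restriction to any two letters has at most $c$ changes. The maximum length of such a sequence over $[k]$ is denoted by $\lambda_c(k)$.*

Hence any sequence over $[k]$ whose restrictions to two letters have at most $c$ changes has at most $\lambda_c(k)-1$ changes. Clearly, $\lambda_0(k)=1$ and $\lambda_c(k)\le c\binom k2+1$. The work of Davenport and Schinzel, Hart and Sharir, Agarwal, Sharir and Shor, Klazar, Nivasch, and Pettie gives the following (cf. Pettie (2015), Theorem 1.2):

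$$\lambda_1(k)=k,\qquad \lambda_2(k)=2k-1,\qquad \lambda_3(k)=2k\alpha(k)+O(k),$$
$$\lambda_4(k)=\Theta(k2^{\alpha(k)}),\qquad \lambda_5(k)=\Theta(k\alpha(k)2^{\alpha(k)}),$$
$$\lambda_c(k)=k\cdot2^{(1+o(1))\alpha(k)^t/t!}\quad\text{for fixed } c\ge6,\ t=\lfloor (c-2)/2\rfloor.$$

In particular, $\lambda_c(k)=o(k\log^*k)$ for every fixed $c$.

Next we normalize the pairwise machines. Let $M_{ij}$ classify $(S_i,S_j)$ with $c$ mind changes, and let $f\in S$. Run $M_{ij}$ on $f$ for $n$ steps and list those of its hypotheses that lie in $\{i,j\}$. If the list has more than $c$ changes, cut it just before change number $c+1$. The *verdict* $v_n(i,j)=v_n(j,i)$ is the last entry of the list, or "?" if the list is empty. For multi-classification we list the nonempty subsets of $\{i,j\}$ instead. In both cases:

**(V1)** $v_n(i,j)$ is computable from $f^n$. The value "?" occurs only during an initial stretch of time, and the other verdicts on $\{i,j\}$ have at most $c$ changes.

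**(V2)** If $f\in S_i\cup S_j$, then $v_n(i,j)$ converges to a correct hypothesis for $(S_i,S_j)$.

## 3. Classification of Disjoint Classes

Call a nonempty set $A\subseteq[k]$ *leading* at time $n$ iff $v_n(i,j)\in A$ for every pair $\{i,j\}$ that meets $A$. The following lemma does not need disjointness.

**Lemma 1.** *Let $f\in S$.*

(1) *At any time, the leading sets form a chain under inclusion.*

(2) *Some fixed subset of $T(f)$ is the least leading set at almost all times.*

*Proof.* Suppose that $A$ and $A'$ are leading, $i\in A\setminus A'$, and $j\in A'\setminus A$. Then $v_n(i,j)$ equals both $i$ and $j$, a contradiction. This proves (1).

By (V2), the verdicts on pairs meeting $T(f)$ are eventually constant and lie in $T(f)$. From then on $T(f)$ is leading. These verdicts also determine which subsets of $T(f)$ are leading. Now (2) follows from (1). ☒

**Theorem 2.** $\mathrm{dis}_c(k)=\lambda_c(k)-1$ *for all $c$ and $k$.*

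*Proof.* Let the classes be disjoint. The desired CM outputs $i$ whenever $\{i\}$ is leading, and otherwise repeats its last hypothesis, if any. It is correct by Lemma 1. Consider the sequence of letters that form leading singletons at successive times. Its restriction to $\{i,j\}$ is a subsequence of the verdicts on this pair, and so has at most $c$ changes. Hence there are at most $\lambda_c(k)-1$ mind changes.

For the lower bound we count ones, as in Theorem 8 of Smith, Wiehagen and Zeugmann (1997). Let $u=u_0\dots u_{L-1}$ be a Davenport–Schinzel sequence of order $c$ with $L=\lambda_c(k)$. For a predicate or an initial segment $f$, let $p(f)$ be the minimum of $L-1$ and the number of ones in $f$. Set
$$S_i=\{f\in\mathcal R_{0,1}\mid u_{p(f)}=i\}.$$
These classes partition $\mathcal R_{0,1}$.

On input $f^n$, the machine $M_{ij}$ outputs the first letter from $\{i,j\}$ that occurs in $u$ at a position $\ge p(f^n)$. If there is none, it outputs the last letter of $u$ from $\{i,j\}$, or $i$ if neither letter occurs. This machine is correct, and its hypotheses follow the restriction of $u$ to $\{i,j\}$. So it makes at most $c$ mind changes.

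Let $M$ classify the whole tuple. Feed it zeros until it outputs $u_0$. Then feed it a one, followed by zeros until it outputs $u_1$, and so on. Each wait ends, since otherwise $M$ fails on a predicate with finitely many ones. Thus $M$ makes $L-1$ mind changes on some member of $S$. ☒

For comparison, suppose that each of the disjoint classes can be told from the union of *all* the others with $c$ mind changes. Output $i$ whenever machine $i$ accepts and all other machines reject. Every mind change then consumes a mind change of two machines, so $ck/2$ mind changes suffice. By Theorem 2, pairwise information guarantees a bound linear in $k$ if and only if $c\le2$.

## 4. Classification of Overlapping Classes

If the classes overlap, it may happen that no singleton is ever leading. Fix $f\in S$, and let $A_0,A_1,\dots$ be the least leading sets at the successive times at which a leading set exists. We call the index $t$ of $A_t$ a *stage*. Our machines output a member of $A_t$ at stage $t$ and repeat it until the next stage. By Lemma 1, such a machine is correct provided it converges.

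Write $i\to j$ iff the first verdict on $\{i,j\}$ other than "?" is $i$. If a pair meets $A_t$, then its arrow is known at stage $t$. A set $A$ *prefers* $i$ to $j$ iff $i\in A$ and $j\notin A$. In this case $A$ *separates* the pair.

The *record* of a pair consists of its first verdict, followed by the preferred letter of each $A_t$ that separates the pair. If $A_t$ prefers $i$ to $j$, then the current verdict is $i$. Hence (V1) gives:

**(R)** Every record has at most $c$ changes.

We maintain a list of *blocks* that partition $[k]$. Initially, $[k]$ is the only block.

> *Stage $t$.*
>
> (1) Replace each block $B$ that meets both $A_t$ and its complement by $B\cap A_t$ and $B\setminus A_t$, in this order. Each such replacement is a *split*.
>
> (2) Move the first block contained in $A_t$ to the front of the list, and call it $F_t$.

For the analysis we use an order that depends on the future and is unknown to the machine. Let $x\prec y$ iff the first $A_t$ separating $x$ and $y$ prefers $x$, or they are never separated and $x<y$. This order is lexicographic, hence linear. Every block is an interval of $\prec$, and in a split, $B\cap A_t$ is an initial segment of $B$.

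Say that $x$ is *ahead of* $y$ iff the block of $x$ precedes that of $y$ in the list, or they share a block and $x\prec y$. Initially this relation is $\prec$. The *head* $h_t$ is the $\prec$-least member of $F_t$. After stage $t$ it is ahead of all other letters.

**Lemma 3.** *Let $x\prec y$. Then $x$ and $y$ exchange places at most $c$ times. If $c\ge1$ and $y\to x$, they do so at most $c-1$ times.*

*Proof.* Splits cause no exchanges. In Step (2), a block contained in $A_t$ passes only blocks disjoint from $A_t$. Hence, in any exchange, $A_t$ prefers the letter that gets ahead. The first set separating $x$ and $y$ prefers $x$ and causes no exchange. So if there are $e\ge1$ exchanges, then the record contains, after its first entry, a subsequence $x,y,x,\dots$ of length $e+1$. If $y\to x$, the first entry is $y$. Both assertions follow from (R). ☒

**Theorem 4.** $\lambda_c(k)-1\le\mathrm{arb}_c(k)\le\lambda_c(k)+k-2$ *for all $c$ and $k$.*

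*Proof.* The lower bound follows from Theorem 2. For the upper bound, output $\min F_t$ at stage $t$.

Call a stage $t\ge1$ a *jump* iff $h_t\ne h_{t-1}$. By Lemma 3, the restriction of $h_0,h_1,\dots$ to any two letters has at most $c$ changes. So there are at most $\lambda_c(k)-1$ jumps. At any other stage $t\ge1$ we have $F_t=F_{t-1}\cap A_t$, and a mind change requires a split. There are at most $k-1$ splits altogether. ☒

For small $c$ the additional mind changes can be avoided.

**Theorem 5.** $\mathrm{arb}_0(k)=0$ *and* $\mathrm{arb}_1(k)=k-1$.

*Proof.* Only the upper bounds are needed. If $c=0$, the verdicts on pairs meeting $A_0$ never change, so $A_t=A_0$ for all $t$.

Let $c=1$. Say that $i$ *overtakes* $j$ at stage $s$ iff $j\to i$ and $A_s$ prefers $i$ to $j$. By (R), no later set then prefers $j$ to $i$. Let $U_t$ be the set of letters not overtaken at any stage $s\le t$. It is computable at stage $t$.

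*Claim.* $A_t\cap U_t\ne\emptyset$.

Choose $j$ whose vector of memberships in $A_t,A_{t-1},\dots,A_0$ is lexicographically greatest. Then $j\in A_t$. A letter that had overtaken $j$ would have a greater vector. So $j\in U_t$, and the claim is proved.

Call a nonempty $X\subseteq U_t$ *good* iff every pair within $U_t$ that meets $X$ has a first verdict, and this verdict lies in $X$. As in Lemma 1, the good sets form a chain. The set $A_t\cap U_t$ is good. Indeed, if $i\in A_t\cap U_t$ and $j\in U_t\setminus A_t$, then $i\to j$, since otherwise $j$ would be overtaken.

Hence the least good set is contained in $A_t$ and can be computed at stage $t$. Output its minimum. For fixed $f$ this hypothesis depends only on $U_t$. The sets $U_t$ are nonempty and decreasing, so they change at most $k-1$ times. ☒

## 5. Overlapping Classes versus Disjoint Classes

We now show that Theorem 5 does not extend to any $c\ge2$. Let $G$ be a tournament on $[k]$. If $i\to j$ in $G$, we say that $i$ *beats* $j$. Call a finite nonempty sequence of nonempty subsets of $[k]$ *admissible* iff it satisfies (R), where the first entry of each record is the winner in $G$. For $c\ge1$, every decreasing sequence is admissible.

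**Lemma 6.** *For every $G$ and $c$ there are $S_0,\dots,S_{k-1}\subseteq\mathcal R_{0,1}$ with the following properties.*

(1) *Every pair is classifiable with $c$ mind changes.*

(2) *To any CM $M$ classifying the tuple we can present an admissible sequence, one set at a time, so that $M$ answers each set with one of its members. Each set may depend on the earlier answers. The answers form a subsequence of the hypotheses of $M$ on a single $f\in S$.*

*Proof.* Cut a predicate into words of $k$ bits, and read each word as a subset of $[k]$. Put $f$ into $S_i$ iff it has finitely many ones and its nonzero words form an admissible sequence whose last set contains $i$.

The machine $M_{ij}$ starts with the winner of $\{i,j\}$ in $G$. Whenever it has read a set separating the pair, it outputs the preferred letter. On $S_i\cup S_j$ it makes at most $c$ mind changes. It is correct, since the last set either separates the pair or contains both letters.

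To present $A$, feed $M$ the word for $A$. Then feed it zero words until its hypothesis at the end of a word lies in $A$. This must happen, since continuing with zeros forever yields an $f$ with $T(f)=A$. After the last set, continue with zeros. ☒

For the next three results let $k$ be large, and set
$$r=\lfloor\tfrac12\log_2k\rfloor,\qquad m=\lfloor2^r(r+1)\ln k\rfloor+1=O(\sqrt k\log^2k).$$

**Lemma 7.** *There is a tournament $G$ on $[k]$ with the following property. If $R,W_1,\dots,W_m$ are pairwise disjoint, $|R|\ge m$, and $1\le|W_i|\le r$ for all $i$, then some $x\in R$ beats all members of some $W_i$.*

*Proof.* We may assume $|R|=m$. Orient the pairs independently and uniformly at random. For fixed sets, the $m^2$ events "$x$ beats all of $W_i$" are independent, and each has probability at least $2^{-r}$. There are at most $k^{m(r+1)}$ choices of the sets. Hence the property fails with probability at most
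$$k^{m(r+1)}(1-2^{-r})^{m^2}\le\exp\big(m(r+1)\ln k-m^22^{-r}\big)<1.$$
☒

Both lower bounds use the classes of Lemma 6 for this $G$, and both start by presenting $R=[k]$. To *remove* a letter means to delete it from $R$ and present the new $R$. Removing the current hypothesis forces a mind change. While letters are being removed, a pair can be separated only in favor of the letter that stays longer.

**Theorem 8.** $\mathrm{arb}_2(k)=3k-\Theta(k/\log k)$.

*Proof.* We begin with the lower bound.

*Claim 1.* $\mathrm{arb}_2(k)\ge3k-O(k/\log k)$.

As long as $|R|\ge m+r+1$, do the following. Remove the current hypothesis of $M$, and do this $r$ times in all. The removed letters $w_1,\dots,w_r$ form a *batch*. If some $x\in R$ beats all of them, remove one such $x$ too, and call it the *root* of the batch.

At the end, $m\le|R|\le m+r$. By Lemma 7, applied to the final $R$, fewer than $m$ batches lack a root. So the number $b$ of batches with a root satisfies
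$$b(r+1)\ge k-(m+r)-(m-1)r=k-m(r+1).$$

Now go through these $b$ batches from the last to the first. For each of them present, as singletons,
$$x,\ w_r,\ x,\ w_{r-1},\ x,\ \dots,\ w_1,\ x.$$

We check admissibility. Let $x$ be a root and $w$ a member of its batch. Since $x$ beats $w$ and was removed later, their record is $x,w,x$ up to repetitions. For any other pair that is ever separated, let $y$ be the letter that stayed longer in $R$, and let $z$ be the other one. After its first entry, their record consists of $y$'s followed by $z$'s. In both cases there are at most two changes.

The removals force at least $br$ mind changes. Each singleton forces another one, including the first, since it lies outside the final $R$. The total is at least
$$b(3r+1)\ge3k-\frac{2k}{r+1}-(3r+1)m.$$
This proves Claim 1.

For the upper bound we keep the list of Section 4 and choose the hypothesis within $F_t$ more carefully. A set $D\subseteq B$ *dominates* $B$ iff for every $x\in B\setminus D$ there is a $d\in D$ with $d\to x$. Every tournament on at most $k$ letters has a dominating set of size at most $\ell=\log_2(k+1)$. To find one, repeatedly pick an undominated letter that beats at least half of the other undominated letters.

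A block may carry a *phase*, according to the following rules.

- If $F_t$ carries no phase after Step (2), then a new phase begins. Its *first block* is $B=F_t$, and we fix a smallest set $D$ dominating $B$.
- When the block carrying a phase is split, the part inside $A_t$ inherits the phase, and the other part carries none. If the inheriting block is disjoint from $D$, then the phase ends.
- The hypothesis at stage $t$ is $\min(F_t\cap D)$, where $D$ belongs to the phase of $F_t$.

The *last block* $B'$ of a phase is the block at which it ends, or else the block that carries it forever. It is a nonempty initial segment of $B$ with respect to $\prec$.

Let $J$ be the number of jumps and $K$ the number of mind changes at other stages. At each of the latter, a member of $D$ is split off the block carrying the phase. So a phase accounts for at most $\ell$ of them. Call it *active* if it accounts for at least one.

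Call a phase *regular* iff for every $x\in B'$ there is a $d\in B\setminus B'$ with $d\to x$. Let $P_0$ and $P_1$ be the numbers of regular and irregular active phases. Then $K\le\ell(P_0+P_1)$.

*Claim 2.* $K\le k-1-P_1$.

A phase that ends is regular, since $B'\cap D=\emptyset$. Suppose an active phase never ends and $B'=\{x\}$. Then $D$ contains $x$ and a letter that was split off. By the minimality of $|D|$, the set $\{x\}$ does not dominate $B$, so again the phase is regular.

Thus the irregular active phases are carried forever by distinct blocks of size at least two. Consequently there are at most $k-1-P_1$ splits. This proves Claim 2.

*Claim 3.* $J\le2k-1-P_0$.

Let $u$ be the sequence of heads with immediate repetitions deleted. It has order 2 and length $J+1$. Call a letter *closed* iff it occurs in $u$ and its last occurrence is immediately followed by a letter that has occurred before. Call all other letters *open*.

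Since $u$ has order 2, every repeated occurrence of a letter immediately follows the last occurrence of another letter, which is therefore closed. So $J+1$ is at most $k$ plus the number of closed letters. It suffices to assign distinct open letters to the regular phases.

Consider a regular phase beginning at stage $t_0$. Then $h_{t_0}\in B'$. Let $x$ be the last letter of $u$ that belongs to $B'$, and choose $d\in B\setminus B'$ with $d\to x$. Note that $x\prec d$. Let $s$ be the first stage that separates $x$ and $d$.

*Case 1.* $d\notin F_t$ for all $t\ge s$.

Before stage $s$, the letter $d$ shares a block with $x\prec d$. So $d$ does not occur in $u$ and is open. Assign $d$ to the phase.

From stage $t_0$ through stage $s-1$, the block of $d$ carries this phase, and afterwards it is never in front. So no later phase has $d$ in its first block. Hence distinct phases in Case 1 receive distinct letters.

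*Case 2.* $d\in F_t$ for some $t\ge s$.

After stage $t$, the letter $d$ is ahead of $x$. By Lemma 3 it stays ahead. So there is a last stage $t'$ with $h_{t'}=x$, and $t_0\le t'<t$. Let $p=h_{t'+1}$. By the choice of $x$ we have $p\notin B'$.

Suppose that $x$ is closed. Then the heads contain the subsequence $p,x,p$. If $x\prec p$, this requires three exchanges. Hence $p\prec x\prec d$. Since $B'$ is an initial segment of $B$, we get $p\notin B$. Now $p$ is ahead of $d$ initially, behind it after stage $t_0$, ahead after stage $t'+1$, and behind after stage $t$, because $d\in F_t\subseteq B$. This contradicts Lemma 3. So $x$ is open, and we assign it to the phase.

Suppose that two phases in Case 2 receive the same $x$. When the later one begins, the block of $x$ carries no phase, so the earlier one has ended. Thus the first block of the later phase lies within the last block $B'$ of the earlier one. For the stage $t$ supplied by the later phase, $h_t$ then belongs to $B'$ and comes after the last occurrence of $x$. This contradicts the choice of $x$ for the earlier phase.

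Finally, the letters assigned in Case 2 occur in $u$, and those assigned in Case 1 do not. This proves Claim 3.

Claims 2 and 3 give $J+K\le3k-2-K/\ell$. Since $\lambda_2(k)=2k-1$, we also have $J+K\le2k-2+K$. Adding $\ell$ times the first inequality to the second yields
$$J+K\le3k-2-\frac{k}{\ell+1}.$$
The machine makes at most $J+K$ mind changes, and the theorem follows. ☒

For $c\ge3$, the estimates quoted in Section 2 do not determine $\lambda_c(k)$ to within $o(k)$. Nevertheless, the additive term of Theorem 4 can be shown to be optimal.

**Theorem 9.** *For every $c\ge2$,*
$$\limsup_{k\to\infty}\frac{\mathrm{arb}_c(k)-\mathrm{dis}_c(k)}{k}=1.$$

*Proof.* By Theorems 2 and 4, the upper limit is at most 1. The case $c=2$ follows from Theorem 8. Let $c\ge3$.

Remove the current hypothesis of $M$ until one letter is left, and regard that letter as removed last. This forces $k-1$ mind changes. Call a set *ordered* iff each of its members beats all of its members that were removed earlier. Let $n=\lfloor k/r\rfloor$.

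*Claim.* There are at least $n-rm$ pairwise disjoint ordered sets of size $r$.

Let $V_1,\dots,V_r$ be consecutive groups of $n$ letters in the order of removal. Start with the $n$ singletons from $V_1$. Suppose we have disjoint ordered sets of size $j<r$ within $V_1\cup\dots\cup V_j$. As long as possible, extend a set not yet extended by an unused letter of $V_{j+1}$ that beats all its members. There are always at least as many unused letters as unextended sets. So, by Lemma 7, fewer than $m$ sets remain unextended. Discard these and continue with $j+1$. The claim follows.

Treat these ordered sets one after another. For each of them present, as singletons, a Davenport–Schinzel sequence of order $c$ and length $\lambda_c(r)$ on its members. Name the letters so that their first occurrences come in the reverse order of removal.

We check admissibility. For a pair within one ordered set, the letter removed later wins in $G$, is preferred during the removals, and occurs first among the singletons. So the record has at most $c$ changes. For any other pair, the record consists of its first entry, one run from the removals, and at most two runs from the singletons. So it has at most $3\le c$ changes.

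Write $\beta(q)=\lambda_c(q)/q$. Since $\lambda_c(r)=O(r^2)$, we obtain
$$\mathrm{arb}_c(k)\ge k-2+(n-rm)\lambda_c(r)=k\,(\beta(r)+1)-o(k).$$

Suppose the upper limit were less than 1. Taking $k=4^r$, we would find a $\delta>0$ such that $\beta(4^r)\ge\beta(r)+\delta$ for all large $r$. Iterating the map $r\mapsto4^r$ then gives $\beta(k)=\Omega(\log^*k)$ along an infinite sequence of values of $k$. This contradicts $\lambda_c(k)=o(k\log^*k)$. ☒

## 6. Multi-Classification of Pairs versus Multi-Classification

Theorem 17 of Smith, Wiehagen and Zeugmann (1997) identifies the multi-classification of $k$ classes with the classification of their *mosaic*, which has $2^k$ cells. We show that, if the pairs are under control, this exponential growth does not show in the number of mind changes. For this we need a version of Definition 3 for sets.

**Definition 4.** *Let $A_0,\dots,A_{L-1}$ be nonempty subsets of $[k]$, consecutive ones being distinct. The traces of a pair $\{i,j\}$ are the nonempty sets among the $A_t\cap\{i,j\}$, taken in order. The sequence has order $c$ iff the traces of every pair have at most $c$ changes. The maximum length of such a sequence is denoted by $\mu_c(k)$.*

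That the maximum exists follows from Theorem 11 below.

**Theorem 10.** $\mathrm{mul}_c(k)=\mu_c(k)-1$ *for all $c$ and $k$.*

*Proof.* Call a nonempty set $A$ *confirmed* at time $n$ iff $v_n(i,j)=A\cap\{i,j\}$ for every pair meeting $A$. At most one set is confirmed at a time. Indeed, if $A$ and $A'$ were confirmed, with $i\in A\setminus A'$ and $j\in A'$, then $v_n(i,j)$ would both contain and omit $i$.

The desired CM outputs the most recently confirmed set. By (V2), $T(f)$ is confirmed at almost all times. By (V1), the hypotheses have order $c$ once immediate repetitions are deleted. This gives the upper bound.

Conversely, let $A_0,\dots,A_{L-1}$ have order $c$. With $p$ as in Theorem 2, set $S_i=\{f\in\mathcal R_{0,1}\mid i\in A_{p(f)}\}$. On input $f^n$, the machine $M_{ij}$ outputs the last trace of $\{i,j\}$ among $A_0,\dots,A_{p(f^n)}$, if there is one. It multi-classifies $(S_i,S_j)$ with $c$ mind changes. As in Theorem 2, any CM multi-classifying the tuple can be forced to output $A_0,\dots,A_{L-1}$ in turn. ☒

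**Theorem 11.**

(1) $\lambda_c(k)\le\mu_c(k)\le2\lambda_c(k)-1$ *for all $c$.*

(2) $\mu_c(k)=\lambda_c(k)$ *for $c\le2$.*

(3) $\mu_3(k)\le\lambda_3(k)+2k-2$.

*Proof.* Sequences of singletons show that $\lambda_c(k)\le\mu_c(k)$. Let $A_0,\dots,A_{L-1}$ have order $c$. At *step* $t\ge1$, the members of $A_t\setminus A_{t-1}$ *enter* and those of $A_{t-1}\setminus A_t$ *leave*. Reversing the sequence preserves its order and interchanges entering and leaving.

*Claim.* There are at most $\lambda_c(k)-1$ steps at which some letter enters.

Put $A_{-1}=\emptyset$, and start with any list of the letters. For $t=0,1,\dots$, rearrange the list so that $A_t\setminus A_{t-1}$ comes first, then $A_t\cap A_{t-1}$, and then the rest. Keep the order within each of these three parts. Let $g_t\in A_t$ be the resulting first letter. If a letter enters at step $t$, then $g_t\ne g_{t-1}$.

Suppose that $i$ passes $j$ at step $t$, and that an earlier set has met $\{i,j\}$. If both letters lie in $A_t$, then the trace changes from $\{j\}$ to $\{i,j\}$. Otherwise the new trace is $\{i\}$. The preceding trace was not $\{i\}$, since then $i$ would already precede $j$. So, after the first set meeting the pair, its letters exchange places at most $c$ times. Hence the restriction of $g_0,g_1,\dots$ to any pair has at most $c$ changes. The claim follows.

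By reversal, the same bound holds for the steps at which some letter leaves. This proves (1), and also (2) for $c=0$.

For the remaining assertions we use the following observation.

$(*)$ If $b$ enters at step $t$ and has occurred before, and $a\in A_{t-1}$, then the traces of $\{a,b\}$ up to $A_t$ have at least two changes.

Indeed, the trace $\{a\}$ lies between two traces containing $b$.

To prove (2), add a dummy letter that belongs to no set. Let $\Pi_t$ be the partition of the $k+1$ letters according to membership in $A_0,\dots,A_t$. Let $\Pi'_t$ be the partition according to membership in $A_t,\dots,A_{L-1}$. Both sequences of partitions are monotone under refinement, and every partition has at least two classes. So each sequence changes at most $k-1$ times.

Let $c=1$. If a letter enters at step $t$, then by $(*)$ it is new, and it is split from the dummy in $\Pi_t$. Otherwise some $a$ leaves while some $b$ stays. This is the only change in their traces, so $a$ and $b$ are equivalent in $\Pi_{t-1}$ but not in $\Pi_t$. Hence every step changes $\Pi$, and $L\le k$.

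Let $c=2$. We show that every step $t$ changes $\Pi$ or $\Pi'$. By reversal, we may assume that some $b$ enters. If $b$ is new, then $\Pi$ changes. Otherwise take $a\in A_{t-1}$. By $(*)$, the traces of $\{a,b\}$ are constant from $A_t$ on. If they equal $\{b\}$, then $a$ is equivalent to the dummy in $\Pi'_t$. If they equal $\{a,b\}$, then $a$ is equivalent to $b$ in $\Pi'_t$. Neither equivalence holds in $\Pi'_{t-1}$. Hence $L\le2k-1$, and (2) is proved.

Finally, let $c=3$. It suffices to show that there are at most $2k-2$ steps with $A_{t-1}\subset A_t$. At most $k-1$ of them bring in a new letter. To count the others, rank the letters that occur by the time of their last occurrence, later ones being higher, and break ties arbitrarily. At such a step $t$, take the highest member of $A_{t-1}$ and the highest member of $A_t\setminus A_{t-1}$. Let $x$ be the lower of these two and $y$ the higher. Charge the step to $x$.

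The trace of $\{x,y\}$ in $A_t$ is $\{x,y\}$, and by $(*)$ at most one change remains. So if a later set contains just one of the two letters, then the other never occurs again. As $y$ lasts at least as long as $x$, the two letters belong to the same sets from $A_t$ up to the last occurrence of $x$.

Suppose a later step $t'$ were charged to $x$. Then $y$ would lie in the same one of $A_{t'-1}$ and $A_{t'}\setminus A_{t'-1}$ as $x$. So $x$ would not be the highest member of that set, a contradiction. Thus every letter is charged at most once, and the highest letter is never charged. This proves (3). ☒

The equality in (2) does not hold for all $c$. On three letters, the sequence
$$\{1\},\{0\},\{1\},\{0\},\{2\},\{0\},\{0,2\},\{2\},\{1\},\{2\},\{1\}$$
has order 4 and length 11, whereas $\lambda_4(3)=10$ (cf. Roselle and Stanton (1971)).

## 7. Consistent Classification

A CM is *consistent* iff, for every $f\in S$, any hypothesis it outputs on $f^n$ names a class containing an extension of $f^n$. It is *responsive* iff it outputs a hypothesis on every such $f^n$. Smith, Wiehagen and Zeugmann (1997) showed that consistency restricts the power of CMs, and that adding responsiveness restricts it further. The combined demand passes from pairs to tuples within the bound of Theorem 4.

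**Theorem 12.** *If every pair from $S_0,\dots,S_{k-1}$ is classified with $c$ mind changes by a consistent and responsive CM, then the tuple is classified with $\lambda_c(k)+k-2$ mind changes by a consistent and responsive CM. The bound cannot be lowered below $\lambda_c(k)-1$.*

*Proof.* This time, let $v_n(i,j)=M_{ij}(f^n)$ if that value is defined and lies in $\{i,j\}$, and let $v_n(i,j)$ be "?" otherwise. Property (V2) and Lemma 1 remain valid.

Let $C_n$ be the set of all $i$ such that $S_i$ contains an extension of $f^n$. It is nonempty for $f\in S$. If $\{i,j\}$ meets $C_n$, then $f^n$ begins a function in $S_i\cup S_j$. Hence $v_n(i,j)\in C_n$, and the verdicts on this pair up to time $n$ have at most $c$ changes.

Thus $C_n$ is leading. So the least leading set $A_n$ exists at every time and is contained in $C_n$, and (R) holds. To compute $A_n$, run all $M_{ij}(f^n)$ in parallel until some set is seen to be leading. At that moment all verdicts needed to test its subsets are known.

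The machine of Theorem 4 outputs a member of $A_n\subseteq C_n$ on input $f^n$. So it is consistent and responsive. The lower bound holds because the pairwise machines in the proof of Theorem 2 are consistent and responsive. ☒

## 8. Conclusions and Open Problems

The cost of passing from pairs of classes to $k$ classes is governed by Davenport–Schinzel sequences. The correspondence is exact for disjoint classes. It holds up to an additive term $k-1$ for overlapping classes, and up to a factor 2 for multi-classification. The upper bounds of Sections 3 to 6 access the data only through the pairwise machines. They therefore apply also to the classification of languages from positive data.

Several questions remain. First, for $c\ge3$ we have shown that overlap costs $(1-o(1))k$ additional mind changes only along an infinite sequence of values of $k$. Is the upper limit in Theorem 9 a limit, as it is for $c=2$?

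Second, does $\mu_c(k)/\lambda_c(k)$ tend to 1 for fixed $c\ge4$, as it does for $c\le3$?

Third, one may assume that any $q$ of the classes are classifiable with $c$ mind changes, for some fixed $q>2$. What is the least $c$ for which the resulting number of mind changes is no longer $O(k)$? For $q=2$ we have seen that it is 3.

## 9. References

Case, J., Kinber, E., Sharma, A., and Stephan, F. (2004), On the classification of recursive languages, *Information and Computation* **192**, 15–40.

Davenport, H., and Schinzel, A. (1965), A combinatorial problem connected with differential equations, *American Journal of Mathematics* **87**, 684–694.

Erdős, P. (1963), On a problem in graph theory, *Mathematical Gazette* **47**, 220–223.

Gasarch, W., Pleszkoch, M.G., Stephan, F., and Velauthapillai, M. (1998), Classification using information, *Annals of Mathematics and Artificial Intelligence* **23**, 147–168.

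Jain, S. (2001), On an open problem in classification of languages, *Journal of Experimental and Theoretical Artificial Intelligence* **13**, 113–118.

Jockusch, C.G. (1968), Semirecursive sets and positive reducibility, *Transactions of the American Mathematical Society* **131**, 420–436.

Ko, K. (1983), On self-reducibility and weak P-selectivity, *Journal of Computer and System Sciences* **26**, 209–221.

Mourad, D.S. (2026), A rank for discontinuities of multivalued functions, arXiv:2607.08909.

Pettie, S. (2015), Sharp bounds on Davenport–Schinzel sequences of every order, *Journal of the ACM* **62**(5), Article 36; numbering as in arXiv:1204.1086.

Roselle, D.P., and Stanton, R.G. (1971), Some properties of Davenport–Schinzel sequences, *Acta Arithmetica* **17**, 355–362.

Selivanov, V. (2018), Well quasiorders and hierarchy theory, arXiv:1809.02941.

Sharir, M., and Agarwal, P.K. (1995), "Davenport–Schinzel Sequences and Their Geometric Applications," Cambridge University Press.

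Sleator, D.D., and Tarjan, R.E. (1985), Amortized efficiency of list update and paging rules, *Communications of the ACM* **28**, 202–208.

Smith, C.H., Wiehagen, R., and Zeugmann, T. (1997), Classifying predicates and languages, *International Journal of Foundations of Computer Science* **8**, 15–41.

Stephan, F. (2001), On one-sided versus two-sided classification, *Archive for Mathematical Logic* **40**, 489–513.

Wiehagen, R., and Smith, C.H. (1995), Generalization versus classification, *Journal of Experimental and Theoretical Artificial Intelligence* **7**, 163–174.
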